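# The Convex Hull Is Not the Easiest Extension for Learning with Squared Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agnostically learning a non-convex class $F$ with squared loss, using only hypotheses in $F$, takes order $1/\epsilon^2$ examples, while a larger class such as the convex hull may take fewer. We ask how many examples are needed for the easiest class containing $F$. Suppose that the inputs have a density bounded above and below. We show that every bounded class of pseudo-dimension $d$ is contained, for each $\epsilon$, in a bounded class that can be agnostically learned from $d\,\epsilon^{-3/2}$ examples, up to logarithmic factors. The exponent $3/2$ is optimal, even when the input distribution is known. The larger class is obtained by adding random functions to $F$, and it beats the convex hull by a power of $1/\epsilon$ whenever the Kolmogorov widths of $F$ decay like a power. With no assumption on the inputs, between any bounded class of $M$ functions and its convex hull there lies a class with sample complexity $O(\epsilon^{-5/3}\ln(M/\epsilon))$, although the class and its hull may both require $\Omega(\epsilon^{-2})$ examples.

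**Index Terms** - Sample complexity, agnostic learning, proper learning, convex hull, aggregation, Kolmogorov widths.

## 1 Introduction

An algorithm agnostically learns a class $G$ if, from independent examples with arbitrary bounded labels, it finds a member of $G$ whose expected squared loss is within $\epsilon$ of the best in $G$. Enlarging $G$ gives the algorithm more hypotheses, but also raises the standard it must meet.

Lee, Bartlett and Williamson [11] observed that the first effect can win. Non-convex classes require $\Omega(1/\epsilon^2)$ examples (their correction gives the precise conditions), whereas the convex hull of a fixed finite class requires only about $1/\epsilon$. They therefore recommended learning the convex hull. This saving is lost for large classes, since the hull of $1/\epsilon$ functions can again require $\Omega(1/\epsilon^2)$ examples [19, 9].

Among all bounded classes containing $F$, which is the easiest to learn to accuracy $\epsilon$? Each candidate seems to face one of two obstacles: a non-convex class pays for its gaps, and a convex class contains the whole hull. We show that a suitable non-convex class pays much less than either $F$ or its hull, and we determine the best exponent. Table 1 gives two examples.

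| *Learning problem* | *Indicators of intervals* | *Worst class of $\epsilon^{-a}$ functions* | |
|---|---|---|---|
| Learning $F$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ | [11] |
| Learning the convex hull of $F$ | $\epsilon^{-3/2}$ | $\epsilon^{-1-\min(a,1)}$ | [14, 20, 19, 9] |
| Learning the easiest class containing $F$ | $\epsilon^{-4/3}$ | $\epsilon^{-1-\min(a,1/2)}$ | [this paper] |
| Competing only with $F$, using any hypothesis | $\epsilon^{-1}$ | $\epsilon^{-1}$ | [1, 10, 17] |

Table 1: Sample complexity up to logarithmic factors, for input densities bounded above and below and labels bounded by a large constant times $\ln^2(1/\epsilon)$.

Earlier work escapes the lower bound for non-convex classes in two other ways. Mendelson [15] restricts the target to lie away from the points with several best approximations. Audibert [1], Lecué and Mendelson [10], Rakhlin, Sridharan and Tsybakov [17] and Mendelson [16] allow a hypothesis outside $F$, but compare it only with $F$. Here the target is unrestricted, the larger class is fixed before the data are seen, and the hypothesis must compete with all of that class. We know of no earlier bound for this problem that improves on the exponents of both $F$ and its hull.

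Section 2 defines the model. Section 3 proves a lower bound that holds for every extension, and Section 4 constructs extensions that are easy to learn. Section 5 compares them with the convex hull and describes the gap that remains for unrestricted input distributions.

## 2 Definitions and Learning Model

Let $B\ge1$ and $0<\epsilon,\delta\le1/2$. For a distribution $P$ on $\mathcal X\times[-B,B]$ with marginal $P_{\mathcal X}$, write $L(g)=\mathbf E(Y-g(X))^2$. Fix a non-atomic probability measure $\mu$ on $\mathcal X$. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are those of $L_2(\mu)$, while $\|\cdot\|_1$ and $\|\cdot\|_P$ are the norms of $L_1(\mu)$ and $L_2(P_{\mathcal X})$.

For $1\le\kappa<\infty$, call $P$ *$\kappa$-regular* if $1/\kappa\le dP_{\mathcal X}/d\mu\le\kappa$. The *sample complexity* $m_\kappa(G,\epsilon,\delta,B)$ is the least number of examples from which some algorithm, for every $\kappa$-regular $P$, produces $\hat g\in G$ satisfying $L(\hat g)\le\inf_G L+\epsilon$ with probability at least $1-\delta$. We write $m_\infty$ when all $P$ are allowed, which is the model of [11]. Thus $m_1\le m_\kappa\le m_\infty$. Algorithms may be randomized, and all functions and algorithms are measurable.

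**Definition 1** *Throughout, $F$ is a non-empty class of functions from $\mathcal X$ to $[-1,1]$. An* extension *of $F$ is a class $G\supseteq F$ of functions from $\mathcal X$ to $[-2,2]$.*

The convex hull of $F$ is denoted $\mathrm{co}(F)$. A *$\gamma$-cover* of $F$ is a subset of $F$ within distance $\gamma$ of every member. A class of pseudo-dimension $d\ge 1$ has a $\gamma$-cover in $L_2(\mu)$ of size $\exp(O(d\ln(2/\gamma)))$ for each $\gamma\le 1$ [6]. The *Kolmogorov width* of $F$ is
$$w_k=\inf_{\dim E\le k}\ \sup_{f\in F}\ \inf_{g\in E}\|f-g\|,$$
where $E$ ranges over linear subspaces of $L_2(\mu)$. Note that $w_k\le1$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

## 3 Lower Bound for Every Extension

**Theorem 2** *Let $k$ be a power of two, and partition $\mathcal X$ into $2k$ cells of equal measure. Suppose that $F$ contains orthogonal functions $f_1,\dots,f_{2k}$, each constant on the cells and of norm $\alpha\ge k\sqrt\epsilon$. Let $B\ge10^4$, and suppose that either $|f_j|\equiv\alpha$ for all $j$, or $B\ge(50\log_2k)^2$. Then every extension $G$ of $F$ satisfies*
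$$m_1(G,\epsilon,1/10,B)\ \ge\ \frac{B^2}{\epsilon}\left(\frac{c\,k^{1-12/\sqrt B}}{\ln^3(B/\epsilon)}-2\right).$$

For the rows of a Hadamard matrix we may take $\alpha=1$ and $k$ of order $\epsilon^{-1/2}$. Hence no exponent below $3/2$ is possible for all fixed label ranges. When $B$ is of order $\ln^2(1/\epsilon)$, the bound is $\epsilon^{-3/2}$ up to logarithmic factors. This class has pseudo-dimension $O(\ln(1/\epsilon))$. For indicators of intervals in $[0,1]$, with Lebesgue measure, we may take $\alpha=(2k)^{-1/2}$ and $k$ of order $\epsilon^{-1/3}$.

The proof starts, as in [11], from the fact that two distant near-best approximations make learning slow. An easy class must therefore contain approximate midpoints, and so a rough copy of the averages of the $f_j$. The copy is too coarse for a packing argument at accuracy $\epsilon$. Instead we perturb the target by many small Gaussian increments. The learning algorithm bounds the effect of each increment, while the copy forces their total effect to be large.

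Fix an extension $G$ with finite sample complexity, and put
$$n=m_1(G,\epsilon,1/10,B)+\lceil B^2/\epsilon\rceil,\qquad \Lambda=\ln(B/\epsilon),\qquad \zeta=12/\sqrt B,\qquad \eta=10\epsilon\sqrt n/B .$$
We must show that $n\ge cB^2k^{1-\zeta}/(\epsilon\Lambda^3)$. We may assume that $n\le10^{-5}B^2k/\epsilon$ and that $k\ge C_0\Lambda^3$ for a large absolute constant $C_0$, since otherwise the claim is immediate. Then
$$10^5\le k\le\epsilon^{-1/2},\qquad 10\sqrt\epsilon\le\eta\le\frac{\alpha}{30\sqrt k}.\tag{1}$$
Call a function $\psi$ *admissible* if $|\psi|\le B/2$. Call $g\in G$ *$\epsilon$-optimal for $\psi$* if $\|g-\psi\|^2\le\inf_{g'\in G}\|g'-\psi\|^2+\epsilon$.

**Lemma 3** *If $g_1$ and $g_2$ are $\epsilon$-optimal for an admissible $\psi$, then $\|g_1-g_2\|\le\eta$.*

**Proof.** Suppose that $\rho=\|g_1-g_2\|>\eta$, and let $\psi_\pm=\psi\pm3\epsilon(g_1-g_2)/\rho^2$. By (1), $|\psi_\pm|\le3B/4$. For every $g\in G$,
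$$\begin{aligned}&\|g-\psi_+\|^2-\|g_1-\psi_+\|^2+\|g-\psi_-\|^2-\|g_2-\psi_-\|^2\\&\qquad=2\|g-\psi\|^2-\|g_1-\psi\|^2-\|g_2-\psi\|^2+6\epsilon\ \ge\ 4\epsilon .\end{aligned}$$
So no function is $\epsilon$-optimal for both $\psi_+$ and $\psi_-$. Take labels in $\{-B,B\}$ with conditional mean $\psi_+$ or $\psi_-$. The learning algorithm distinguishes these cases, so the two laws of $n$ examples have total variation distance at least $4/5$. But their Kullback–Leibler divergence is at most
$$\frac{16n}{7B^2}\|\psi_+-\psi_-\|^2\le\frac{83\,n\epsilon^2}{B^2\rho^2}<1,$$
contradicting Pinsker's inequality. $\square$

**Lemma 4** *For any $g,g'\in G$ there is a function $g\circ g'\in G$ of the form $(g+g')/2+v+v'$, where $|v|\le4$, $\|v\|_1\le\|g-g'\|^2/B$ and $\|v'\|\le2\eta$.*

**Proof.** We may assume $\|g-g'\|>0$. Put $\bar g=(g+g')/2$. For a finitely supported distribution $\nu$ on $G$ with mean $f_\nu$, and a function $u$ with $|u|\le B/4$, define
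$$\begin{aligned}\Gamma(\nu,u)&=\mathbf E_{f\sim\nu}\|f-\bar g-u\|^2-\tfrac12\|g-\bar g-u\|^2-\tfrac12\|g'-\bar g-u\|^2\\&=\mathbf E_{f\sim\nu}\|f-\bar g\|^2-2\langle u,f_\nu-\bar g\rangle-\tfrac14\|g-g'\|^2 .\end{aligned}$$
This is affine in each variable and weakly continuous in $u$, which ranges over a weakly compact convex set. By the minimax theorem [5], some $u^*$ satisfies
$$\inf_\nu\Gamma(\nu,u^*)=\inf_\nu\max_u\Gamma(\nu,u)=:\Gamma^* .$$
The uniform distribution on $\{g,g'\}$ shows that $\Gamma^*\le0$. Let $\xi=\min\{\|g-g'\|^2/4,\ \epsilon\eta/4\}$, choose $\nu$ with $\max_u\Gamma(\nu,u)\le\Gamma^*+\xi$, and put $v=f_\nu-\bar g$.

Taking $u=-(B/4)\,\mathrm{sign}(v)$ gives $(B/2)\|v\|_1\le\|g-g'\|^2/2$. Taking $u=u^*$ and applying Markov's inequality shows that, outside a set of $\nu$-probability at most $\xi/\epsilon<1$, every function is $\epsilon$-optimal for the admissible target $\bar g+u^*$. Let $g\circ g'$ be one such function. By Lemma 3, its distance from $f_\nu$ is at most $\eta+4\xi/\epsilon\le2\eta$. $\square$

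The functions $e_j=(f_{2j-1}-f_{2j})/(\sqrt2\alpha)$, $1\le j\le k$, are orthonormal. Let $z_1,\dots,z_k$ be independent and uniform on $\{\pm e_1,\dots,\pm e_k\}$.

**Lemma 5** *There is a $G$-valued function $h$ of $z_1,\dots,z_k$ such that*
$$\mathbf E\|h-\mathbf Eh\|^2\le V:=4\alpha^2k^{\zeta-1},\qquad \mathbf E\langle h,z_1+\dots+z_k\rangle\ge\alpha/4 .$$

**Proof.** Let $h_0=f_{2j-1}$ if $z_1=e_j$, and $h_0=f_{2j}$ if $z_1=-e_j$. Given $h_i$, a function of the first $2^i$ variables, let $h_i'$ be the same function of the next $2^i$, and put $h_{i+1}=h_i\circ h_i'$. Denote the two errors in Lemma 4 by $v_i$ and $v_i'$. We take $h=h_\ell$, where $\ell=\log_2k$.

Let $s_i^2=\mathbf E\|h_i-\mathbf Eh_i\|^2$. Then $s_0\le\alpha$, $\mathbf E\|v_i\|_1\le2s_i^2/B$ and $\mathbf E\|v_i\|^2\le8s_i^2/B$. The triangle inequality gives $s_{i+1}\le\lambda s_i+2\eta$, where $\lambda=(1+4/\sqrt B)/\sqrt2<0.736$. By (1),
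$$s_i\le\alpha\lambda^i+8\eta\le2\alpha\lambda^i\qquad(i\le\ell).$$
Since $\lambda^{2\ell}\le k^{\zeta-1}$, this proves the first claim.

Let $S_i=z_1+\dots+z_{2^i}$ and $\gamma_i=\mathbf E\langle h_i,S_i\rangle$, so that $\gamma_0=\alpha/\sqrt2$. The $z_t$ are independent and centred, so
$$\gamma_{i+1}=\gamma_i+\mathbf E\langle v_i,S_{i+1}\rangle+\mathbf E\langle v_i',S_{i+1}\rangle .$$
The terms involving $v_i'$ have total absolute value at most $\sum_{i<\ell}2\eta\,2^{(i+1)/2}\le7\eta\sqrt k\le\alpha/4$. It remains to bound the total of the terms involving $v_i$ by $\alpha/5$.

If $B\ge(50\ell)^2$, the Cauchy–Schwarz inequality bounds this total by
$$\sum_{i<\ell}\frac{8\alpha}{\sqrt B}\left(1+\frac4{\sqrt B}\right)^i\le\frac\alpha5 .$$
If instead $|f_j|\equiv\alpha$, then $|e_j|\le\sqrt2$, so $\mathbf ES_{i+1}(x)^4\le3\cdot4^{i+2}$ for every $x$. Hölder's inequality, applied jointly to the expectation and the integral over $\mathcal X$, gives
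$$|\mathbf E\langle v_i,S_{i+1}\rangle|\le\left(4^{1/3}\cdot\frac{2s_i^2}{B}\right)^{3/4}\left(3\cdot4^{i+2}\right)^{1/4}\le18\,\alpha B^{-3/4}(0.9)^i .$$
These terms sum to at most $\alpha/5$ because $B\ge10^4$. $\square$

Put $\psi_0=\mathbf Eh$. On the $2k$-dimensional space of functions that are constant on the cells, define
$$\phi(u)=\sup_{g\in G}\left(2\langle u,g-\psi_0\rangle-\|g-\psi_0\|^2\right)=\|u\|^2-\inf_{g\in G}\|\psi_0+u-g\|^2 .$$
Thus $\phi$ is convex and $\phi(u)\le\|u\|^2$. Let $Z$ be a standard Gaussian vector in this space, and put $\Phi(t)=\mathbf E\phi(\sqrt tZ)$. The next lemma is proved in the Appendix.

**Lemma 6** *For $0<t\le cB^2/(k\Lambda)$, we have $\Phi(t)\le k\epsilon+C\epsilon\,t\,n\Lambda^2/B^2$.*

**Proof (Theorem 2).** Write $z_i=\mathrm{sign}(\xi_i)e_{j_i}$, with independent standard Gaussian variables $\xi_i$ and independent uniform indices $j_i$. Put $W=\sum_i\xi_ie_{j_i}$ and $b=6V/\alpha$, so that $b^2=144Vk^{\zeta-1}$. Since $\mathbf E[W\mid z_1,\dots,z_k]=\sqrt{2/\pi}\sum_iz_i$, choosing $g=h$ in the definition of $\phi$ gives
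$$\mathbf E\phi(bW)\ge2b\sqrt{2/\pi}\cdot\frac\alpha4-V\ge V .$$

Let $r=\lceil4\ln k\rceil$. The event that some index occurs more than $r$ times has probability at most $k/r!\le k^{-3}$. Given the indices, $\|bW\|^2$ has mean $b^2k$, so this event contributes at most $b^2k^{-2}\le V/2$ to $\mathbf E\phi(bW)$. Given any other sequence of indices, $bW$ is a centred Gaussian vector with covariance at most $rb^2I$, and Jensen's inequality bounds the conditional mean of $\phi(bW)$ by $\Phi(rb^2)$. Hence $\Phi(rb^2)\ge V/2$.

We have $k\cdot rb^2\le C\Lambda k^{-3/4}$ and $k\ge C_0\Lambda^3$, so Lemma 6 applies with $t=rb^2$. Since $k\epsilon\le\alpha^2/k\le V/4$, it gives
$$V/4\le C\epsilon\,Vk^{\zeta-1}n\Lambda^3/B^2,$$
which is the required bound on $n$. $\square$

## 4 Learning Random Extensions

**Theorem 7** *Let $F$ be a class of functions into $[-1,1]$.*

1. *Suppose that $F$ has an $\epsilon/(8B\sqrt\kappa)$-cover of size $M$ in $L_2(\mu)$. Let $k$ be the least positive integer with $w_k\le k\sqrt\epsilon$, so that $k\le\lceil\epsilon^{-1/2}\rceil$. Then $F$ has an extension $G$ such that, for all $\delta$,*
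$$m_\kappa(G,\epsilon,\delta,B)\le C\kappa^2B^3\,\frac k\epsilon\,\ln\frac B\epsilon\,\ln\frac{BM}{\epsilon\delta}.$$
2. *Suppose that $F$ has an $\epsilon/(8B)$-cover of size $M$ in the supremum norm. Then there is a class $G$ with $F\subseteq G\subseteq\mathrm{co}(F)$ such that, for all $\delta$,*
$$m_\infty(G,\epsilon,\delta,B)\le CB^2\epsilon^{-5/3}\ln\frac M{\epsilon\delta}.$$

Choosing between two near-best functions at distance $\rho$ costs about $\rho^2/\epsilon^2$ examples. Adding all convex combinations of $k$ terms reduces $\rho^2$ to about $1/k$. However, exponentially many of these combinations can be tied, which costs back the factor $k$. We add a random sample of functions instead. If the sampling distribution is regular enough, then for every $P$ only polynomially many sampled functions are nearly tied for best.

Let $K$ be a convex class of functions into $[-2,2]$, and write $\mathcal E(g)=L(g)-\inf_KL$. Since $\mathcal E((g+g')/2)\ge0$, the parallelogram law gives
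$$\|g-g'\|_P^2\le2\mathcal E(g)+2\mathcal E(g')\qquad(g,g'\in K).\tag{2}$$
The first lemma is a finite version of the usual analysis of least squares through its near-minimizers (see [8]).

**Lemma 8** *Let $G_0\subseteq K$ be finite and let $t_0=\min_{G_0}\mathcal E$. Suppose that $a\ge1$ and $0<T\le\infty$ satisfy*
$$\ln|\{g\in G_0:\mathcal E(g)\le t_0+\Delta\}|\le a+\Delta/T\qquad\text{for all }\Delta\ge0 .$$
*Then least squares over $G_0$ returns $\hat g$ with $\mathcal E(\hat g)\le t_0+\epsilon$, with probability at least $1-\delta$, whenever the sample size satisfies*
$$n\ge CB^2\left(\frac{t_0(a+\ln(1/\delta))}{\epsilon^2}+\frac{t_0}{T\epsilon}+\frac{\ln(|G_0|/\delta)}\epsilon\right).$$

**Proof.** Let $g_0\in G_0$ have $\mathcal E(g_0)=t_0$, and let $g\in G_0$ have $\mathcal E(g)=t_0+\Delta$ with $\Delta>\epsilon$. The difference of their losses on one example has mean $\Delta$ and absolute value at most $6B|g-g_0|\le24B$. By (2), its second moment is at most $36B^2(4t_0+2\Delta)$. By Bernstein's inequality, the probability that $g$ has empirical loss no larger than that of $g_0$ is at most
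$$\exp(-cn\Delta/B^2)+\exp(-cn\Delta^2/(B^2t_0)),$$
where the second term is zero if $t_0=0$. The first terms sum over $g$ to at most $\delta/2$. Grouping the functions according to $i\epsilon<\Delta\le(i+1)\epsilon$, the second terms sum to at most
$$\sum_{i\ge1}\exp\left(a+\frac{2i\epsilon}T-\frac{c\,i\,n\epsilon^2}{B^2t_0}\right)\le\frac\delta2 .\qquad\square$$

**Lemma 9** *Let $\pi$ be a distribution on $K$, where $K$ lies in a linear space of dimension at most $S$, and let $N\ge2$ and $A=CS^2\ln N$. There are $g_1,\dots,g_N\in K$ such that, for every $P$ and every $t$, the value $t_*=\min_i\mathcal E(g_i)$ satisfies*
$$N\pi(\mathcal E<t_*)\le A\qquad\text{and}\qquad|\{i:\mathcal E(g_i)\le t\}|\le2N\pi(\mathcal E\le t)+A .$$

**Proof.** The sets $\{\mathcal E<t\}$ and $\{\mathcal E\le t\}$, for all $P$ and $t$, are defined by quadratic inequalities in $S$ variables. They form a family of VC dimension $O(S^2)$, whose growth function $\Pi$ satisfies $\ln\Pi(2N)=O(S^2\ln N)$. Draw the $g_i$ independently from $\pi$, and let $N_R$ count those in the set $R$. The relative deviation inequalities of Vapnik and Chervonenkis [4, Theorem 5.1] state that, with probability at least $1-8\Pi(2N)e^{-A/4}$, every $R$ in the family satisfies
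$$N\pi(R)-N_R\le\sqrt{AN\pi(R)},\qquad N_R-N\pi(R)\le\sqrt{AN_R}.$$
This probability is positive for large $C$, and the two inequalities give the two claims. $\square$

The first part of the theorem needs two more lemmas. One is a sparse approximation bound of the kind proved by Makovoz [13], for targets that may lie outside the hull. Its proof rounds weights in the manner of Beck and Fiala [3].

**Lemma 10** *Let $F_0$ be a finite subset of a Hilbert space, lying within distance $w>0$ of a subspace $E$ of dimension at most $k$. For any $\psi$, there is a convex combination $h$ of at most $3k+1$ members of $F_0$ with*
$$\|h-\psi\|^2\le\min_{g\in\mathrm{co}(F_0)}\|g-\psi\|^2+3w^2/k .$$

**Proof.** List $F_0$ as $f_1,f_2,\dots$, with each member repeated $k$ times. Every point of $\mathrm{co}(F_0)$ is then $\sum p_if_i$ for a probability vector $p$ with all $p_i\le1/k$. Among such vectors, minimize
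$$\Big\|\sum p_if_i-\psi\Big\|^2-3w^2\sum p_i^2 .$$
Since $\sum p_i^2\le1/k$, a minimizer has the stated error.

Let $I=\{i:0<p_i<1/k\}$, and suppose that $|I|\ge2k+2$. The vectors $z\in\mathbb R^I$ with $\sum z_i=0$ and $\sum z_if_i\perp E$ form a subspace of dimension at least $|I|/2$. On this subspace, $\|\sum z_if_i\|^2=\|\sum z_if_i^\perp\|^2$, where $f_i^\perp$ is the component of $f_i$ orthogonal to $E$. The latter quadratic form has trace at most $|I|w^2$ on $\mathbb R^I$, so it is at most $2w^2$ at some unit vector $z$ in the subspace. The objective is strictly concave along $z$, and small moves in both directions are feasible. This contradicts minimality. So $|I|\le2k+1$, and at most $k$ other weights are non-zero. $\square$

The other lemma concerns extra coordinates, whose only purpose is to break ties. Let $0<s<1$, let $q\ge\log_2(1/s^2)$ be an integer, and let $D$ be a multiple of $q$. Partition $\mathcal X$ into $D$ cells of equal $\mu$-measure, and identify $\mathbb R^D$ with the functions constant on these cells. Let $U\subset\mathbb R^D$ be the product of $D/q$ Euclidean unit balls of dimension $q$. Its members take values in $[-1,1]$. The proof of the lemma is in the Appendix.

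**Lemma 11** *Let $P$ be $\kappa$-regular and $|h|\le1$. Let $Q_h(r)$ be the probability, for $u$ uniform on $U$, that $L(h+u)\le\min_{u'\in U}L(h+u')+r$. Then for $r>0$ and $\Delta\ge0$,*
$$\text{(i) }\ Q_h(r)\le(5\kappa qr)^{D/2},\qquad\text{(ii) }\ Q_h(16Bs^2)\ge(s/6)^D,\qquad\text{(iii) }\ Q_h(r+\Delta)\le e^{D\Delta/r}Q_h(r).$$

**Proof (Theorem 7).** In both parts, let $F_0$ be the given cover. We choose $K\supseteq F_0$, $\pi$ and $N$, take $g_1,\dots,g_N$ from Lemma 9, and put
$$G=F\cup\{g_1,\dots,g_N\},\qquad G_0=F_0\cup\{g_1,\dots,g_N\}.$$
For $f,f'\in F$ we have $|L(f)-L(f')|\le4B\|f-f'\|_P$, so $\min_{G_0}L\le\inf_GL+\epsilon/2$. It therefore suffices to apply Lemma 8 with accuracy $\epsilon/2$. Since $t_0\le t_*$,
$$|\{g\in G_0:\mathcal E(g)\le t_0+\Delta\}|\le M+A+2N\pi(\mathcal E\le t_*+\Delta).\tag{3}$$
Also, $N\pi(\mathcal E\le t)>A$ implies $t_*\le t$.

*For the first part*, let $\Lambda=\ln(BM/\epsilon)$. Let $H$ consist of the convex combinations of at most $3k+1$ members of $F_0$ whose weights are multiples of $1/\lceil24B/\epsilon\rceil$. Then $\ln|H|=O(k\Lambda)$. Put
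$$s^2=\frac{k\epsilon}{16B},\qquad q=\lceil\log_2(1/s^2)\rceil,\qquad N=\lceil(12/s)^D\rceil,\qquad K=\mathrm{co}(F_0)+U .$$
Let $\pi$ be the law of $h+u$, with $h$ and $u$ independent and uniform on $H$ and $U$. Here $A=C(M+D)^2\ln N$, so we can choose a multiple $D=O(k\Lambda)$ of $q$ with $2^D>A|H|$. Then $\ln A=O(\Lambda)$.

Fix a $\kappa$-regular $P$, and write $t_h=\min_{u\in U}\mathcal E(h+u)$. We first bound $t_*$. Let $h^*+u^*$ minimize $L$ on $K$. Apply Lemma 10 in $L_2(P_{\mathcal X})$, with $w=2k\sqrt{\kappa\epsilon}$ and target $\mathbf E[Y\mid X]-u^*$. Rounding the weights changes the loss by at most $k\epsilon$, so some $h\in H$ has $t_h\le13\kappa k\epsilon$. By (ii), $N\pi(\mathcal E\le t_h+k\epsilon)\ge2^D/|H|>A$. Hence
$$t_*\le14\kappa k\epsilon .$$

Next we count near-minimizers. Put $r_0=s^2/(845\kappa q)$. By (i), $Q_h(r_0)\le(s/13)^D\le1/N$ for every $h\in H$. If $t_*-t_h\ge r_0$, apply (iii) with $r$ increasing to $t_*-t_h$. Otherwise apply (iii) with $r=r_0$. In either case,
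$$\mathbf{Pr}_u\big(\mathcal E(h+u)\le t_*+\Delta\big)\le e^{D\Delta/r_0}\left(\mathbf{Pr}_u\big(\mathcal E(h+u)<t_*\big)+\frac1N\right).$$
Averaging over $h$ and using Lemma 9 gives $N\pi(\mathcal E\le t_*+\Delta)\le(A+1)e^{D\Delta/r_0}$. By (3), Lemma 8 applies with $a=O(\Lambda)$ and $T=r_0/D$. We have
$$t_0\le14\kappa k\epsilon,\qquad t_0/T=O(\kappa^2BqD),\qquad\ln|G_0|=O(qk\Lambda),\qquad q=O(\ln(B/\epsilon)),$$
and substituting these gives the first bound.

*For the second part*, let $\Lambda=\ln(M/\epsilon)$ and $K=\mathrm{co}(F_0)$. We define $\pi$ by running the iteration of Jones [7] and Barron [2] with random choices. Start with $g$ uniform on $F_0$. With probability $1/2$, stop. Otherwise replace $g$ by $(1-\lambda)g+\lambda f$, with $\lambda$ uniform on $[0,1]$ and $f$ uniform on $F_0$, and repeat. Thus $\pi$ dominates one half of its own image under a replacement step.

Fix any $P$, and let $h^*=\sum p_ff$ minimize $L$ on $K$. For every $g\in K$ and $\lambda\in[0,1]$,
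$$\sum_fp_f\,\mathcal E((1-\lambda)g+\lambda f)=\mathcal E((1-\lambda)g+\lambda h^*)+\lambda^2\sum_fp_f\|f-h^*\|_P^2\le(1-\lambda)\mathcal E(g)+\lambda^2,$$
so at least one $f\in F_0$ meets this bound. Let $0<\tau\le1$ and $t\ge\tau$. If $\mathcal E(g)\le t$ and $\lambda\in[\tau/4,3\tau/4]$, the bound is at most $t-\lambda(\tau-\lambda)\le t-\tau^2/6$. Therefore
$$\pi(\mathcal E\le t)\le\frac{4M}\tau\,\pi(\mathcal E\le t-\tau^2/6).\tag{4}$$

The case $\lambda=1$ shows that $\pi(\mathcal E\le1)\ge1/(2M)$. Now let $k=\lceil6\epsilon^{-1/3}\rceil$, and apply (4) with $t=\tau=6/(j+6)$ for $j=0,\dots,k-1$. This gives
$$\pi(\mathcal E\le\epsilon^{1/3})\ge(2M)^{-1}(4Mk)^{-k}.$$
Here $A=CM^2\ln N$, so a choice of $N$ with $\ln N=O(k\Lambda)$, independent of $P$, ensures $t_*\le\epsilon^{1/3}$.

If $t_*\le\epsilon^{2/3}$, apply Lemma 8 with $a=1+\ln|G_0|=O(k\Lambda)$ and $T=\infty$. If $t_*>\epsilon^{2/3}$, apply (4) repeatedly with $\tau=t_*$, starting from $t_*+\Delta$, until the level falls below $t_*$. This gives
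$$N\pi(\mathcal E\le t_*+\Delta)\le A\,(4M/t_*)^{1+6\Delta/t_*^2}.$$
By (3), Lemma 8 then applies with $a=O(\Lambda)$ and $1/T=O(\Lambda/t_*^2)$, so that $t_0/T=O(\Lambda\epsilon^{-2/3})$. In both cases $O(B^2\epsilon^{-5/3}(\Lambda+\ln(1/\delta)))$ examples suffice. $\square$

## 5 Discussion

Theorems 2 and 7 give the third row of Table 1. For a class of $M$ functions we have $w_M=0$, and for intervals, approximation by step functions gives $w_k=O(k^{-1/2})$.

The advantage over the convex hull is not confined to these examples. The following bound, proved in the Appendix, combines a volume argument (see Li and Siegel [12]) with the local entropy method of Yang and Barron [20].

**Proposition 12** *If $B\ge2$ and $w_k\ge60\sqrt{k\epsilon}$, then every extension $G$ containing $\mathrm{co}(F)$ satisfies*
$$m_1(G,\epsilon,1/10,B)\ge\frac{cB^2}\epsilon\left(\frac k{\ln(1/\epsilon)}-C\right).$$

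Suppose that $F$ has finite pseudo-dimension and that $w_k$ is of order $k^{-\beta}$. Up to logarithmic factors, every convex extension then needs $\epsilon^{-1-1/(1+2\beta)}$ examples, while the extension of Theorem 7 needs at most $\epsilon^{-1-1/(2+2\beta)}$. So the convex hull is suboptimal for every $\beta>0$. For linear threshold functions on the unit ball of $\mathbb R^d$ with the uniform measure, $\beta=1/(2d)$ [18], and the two exponents are $(2d+1)/(d+1)$ and $(3d+1)/(2d+1)$.

Our extensions depend on $\epsilon$, and this is necessary. If a single $G$ has $m_1(G,\epsilon,1/10,B)=o(\epsilon^{-2})$ for every $B$, then the proofs of Lemmas 3 and 4 apply with $\eta\to0$. Letting $B\to\infty$ shows that the closure of $G$ in $L_2(\mu)$ is convex. Convexity is thus forced in the limit, in agreement with [11], although it need not be the best choice at a given accuracy.

Three limitations remain. When the input distribution is unrestricted, we have shown only that the best worst-case exponent for finite classes, with logarithmic dependence on their size, lies between $3/2$ and $5/3$. The lower bound requires a label range much wider than the range of the extension. Finally, our algorithms search a class of exponential size, and we do not know whether the same sample complexity can be reached efficiently.

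## Appendix

**Proof (Lemma 6).** We first raise the confidence of the learning algorithm. Let $\delta_0=(\epsilon/B)^4$, and suppose that the conditional mean of the labels is admissible. Run the algorithm $O(\Lambda)$ times independently, and keep the outputs that lie within $\eta$ of more than half of all outputs. With probability at least $1-\delta_0/2$, more than half of the outputs are $\epsilon$-optimal. By Lemma 3, these are all kept, and every kept output is within $2\eta$ of a fixed $\epsilon$-optimal output $g_0$.

Select among the kept outputs by least squares on $n''$ fresh examples. The difference between the loss of a kept output and that of $g_0$ is bounded by $24B$ and has second moment at most $144B^2\eta^2$. By Bernstein's inequality, a kept output whose expected loss exceeds $L(g_0)+\epsilon$ is selected with probability at most
$$\exp\left(-\frac{cn''\epsilon^2}{B^2\eta^2+B\epsilon}\right)\le\exp(-cn''/n).$$
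Hence $n'=\lceil Cn\Lambda\rceil$ examples in total yield a $2\epsilon$-optimal function with probability at least $1-\delta_0$. Note that $\ln n'=O(\Lambda)$ and $n'\ge B^2k^2\Lambda$.

Put $\tau^2=cB^2/\Lambda$ for a small $c$, and suppose $2kt\le\tau^2$. Draw $u=\sqrt tZ$, whose values on the cells are independent $N(0,2kt)$ variables. For each cell, observe $J=\lceil n'/k\rceil$ copies of its value, each with independent $N(0,\tau^2)$ noise. Call these observations $\mathcal D$.

Draw $n'$ inputs from $\mu$, and label the $i$th input $x$ falling in a cell by $\psi_0(x)$ plus the $i$th observation for that cell. Let $\hat g$ be the output of the improved algorithm on these examples. If a cell receives more than $J$ inputs, or a label lies outside $[-B,B]$, let $\hat g$ be a fixed member of $G$.

By Gaussian and binomial tail bounds, each of the following fails with probability at most $\delta_0$:

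- $|u|\le B/4$, so that $\psi_0+u$ is admissible;
- no cell receives more than $J$ inputs;
- every noise variable has absolute value at most $B/2$.

When all three hold, the examples agree with an i.i.d. sample in which any noise variable exceeding $B/2$ in absolute value is replaced by zero. Given $u$ with $|u|\le B/4$, that sample has labels in $[-B,B]$ and conditional mean $\psi_0+u$. Thus the excess loss
$$R=\phi(u)-\left(2\langle u,\hat g-\psi_0\rangle-\|\hat g-\psi_0\|^2\right)$$
is at most $2\epsilon$ with probability at least $1-4\delta_0$. We always have $R\le20+8\|u\|$, and $\mathbf E\|u\|^2\le B^2$. The Cauchy–Schwarz inequality therefore gives $\mathbf ER\le3\epsilon$.

Let $\sigma^2=\tau^2/(2kJ)$, so that $cB^2/(n\Lambda^2)\le\sigma^2\le\epsilon/2$. The posterior mean $\bar u=\mathbf E[u\mid\mathcal D]$ is distributed as $\sqrt{t'}Z$, where $t'=t^2/(t+\sigma^2)$. Since $\hat g$ and $u$ are conditionally independent given $\mathcal D$,
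$$\Phi(t)-3\epsilon\le\mathbf E\left(2\langle\bar u,\hat g-\psi_0\rangle-\|\hat g-\psi_0\|^2\right)\le\Phi(t').$$
If $t\ge\sigma^2$, then $t-t'\ge\sigma^2/2$. After at most $2t/\sigma^2$ applications of this inequality we reach an argument no larger than $\sigma^2$, where $\Phi\le2k\sigma^2\le k\epsilon$. Hence $\Phi(t)\le k\epsilon+6\epsilon t/\sigma^2$. $\square$

**Proof (Lemma 11).** Let $u^*$ minimize $L(h+u)$ on $U$. Write $u_b\in\mathbb R^q$ for the blocks of $u$, and $|\cdot|$ for the Euclidean norm. By optimality, block $b$ of the gradient at $u^*$ is $-\rho_bu_b^*$, where $\rho_b\ge0$, and $\rho_b=0$ unless $|u_b^*|=1$. The gradient has $\ell_1$ norm at most $2(B+2)$, so $\sum_b\rho_b\le6B$. Moreover,
$$L(h+u)-L(h+u^*)=\sum_b\rho_b(1-u_b\cdot u_b^*)+\|u-u^*\|_P^2 .\tag{5}$$

For (i), the right side of (5) is at least $|u-u^*|^2/(\kappa D)$. A ball of radius $\sqrt{\kappa Dr}$ in $\mathbb R^D$ has volume at most $(2\pi e\kappa r)^{D/2}$, while $U$ contains a cube of volume $(4/q)^{D/2}$. Dividing gives the bound.

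For (ii), we impose a condition on each block.

- If $|u_b^*|<1$, require $u_b$ to lie in the ball of radius $s$ about $(1-s)u_b^*$. This has probability $s^q$.
- If $|u_b^*|=1$, require that $|u_b|\ge1-s^2$ and that $u_b/|u_b|$ be within $s$ of $u_b^*$. The sphere has an $s$-cover of size at most $(3/s)^q$, so this has probability at least $s^2(s/3)^q\ge(s/6)^q$. It implies $1-u_b\cdot u_b^*\le2s^2$.

In both cases $|u_b-u_b^*|\le2s$. When all the conditions hold, (5) is at most $12Bs^2+4s^2\le16Bs^2$. The blocks are independent, so (ii) follows.

For (iii), contract the sublevel set at height $r+\Delta$ towards $u^*$ by the factor $r/(r+\Delta)$. By convexity, its image lies in the sublevel set at height $r$. Hence $Q_h(r+\Delta)\le(1+\Delta/r)^DQ_h(r)$. $\square$

**Proof (Proposition 12).** Choose $f_0,\dots,f_k\in F$ so that each $f_i$ with $i\ge1$ is at distance more than $w_k/2$ from the span of its predecessors. Their convex hull $\Sigma$ has $k$-dimensional volume at least $(w_k/(2k))^k$. A $k$-dimensional ball of radius $\rho=3\sqrt\epsilon$ has volume at most $(5\rho/\sqrt k)^k$. So every $\rho$-cover of $\Sigma$ has at least $2^k$ points.

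Let $J$ be the largest size of a $\rho$-separated subset of $\Sigma$ lying within $2\rho$ of some point of $\Sigma$. Contracting towards that point shows that, for every $r\ge\rho$, the part of $\Sigma$ within $2r$ of any of its points has an $r$-cover of size at most $J$. Since $\Sigma$ has diameter at most $2$, it has a $\rho$-cover of size at most $J^{\lceil\log_2(2/\rho)\rceil}$. Hence $\ln J\ge ck/\ln(1/\epsilon)$.

Use these $J$ separated functions as conditional means of labels in $\{-B,B\}$. They belong to $G$, so a successful algorithm comes within $\sqrt\epsilon$ of the true one and identifies it. The pairwise Kullback–Leibler divergences for $n$ examples are at most $Cn\epsilon/B^2$. Fano's inequality gives $Cn\epsilon/B^2+\ln2\ge0.9\ln J$, and the result follows. $\square$
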